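# Frequentist coverage of objective Bayesian regression with two-piece errors: a Welch–Peers theorem for non-differentiable likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coverage of credible intervals in regression with two-piece errors has so far been assessed by simulation. The theory of probability matching does not apply to these models, because their likelihood is not twice differentiable and may have corners or cusps. We prove a Welch–Peers theorem, valid at each parameter value, for models with a moving singularity. The classical matching equation removes the $n^{-1/2}$ term of the coverage error, and the remaining error is $O(n^{-1})$ even at a corner and even when Cramér's condition fails. At a cusp of order $\kappa\in(1/2,1)$ the error is $O(n^{-\kappa})$, and no fixed prior improves this rate. For two-piece regression with a given baseline, the independence Jeffreys prior is the only prior that matches for all the parameters. The coverage expansion also holds for accelerated failure time models with random censoring.

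**Keywords:** accelerated failure time model; asymmetric Laplace; cusp; probability matching prior; two-piece distributions.

**Classification codes:** 62F15; 62E20; 62N02.

## 1. Introduction

A noninformative prior is expected to give a proper posterior and credible sets with nearly nominal coverage. Rubio and Yu [15] studied the first requirement for linear regression with two-piece errors, under priors proportional to $\sigma^{-q}\pi(\gamma)\pi(\delta)$. For the second they reported favourable simulations with $q=1$ and $\pi(\gamma)\propto(1-\gamma^2)^{-1/2}$. First-order asymptotics cannot justify this choice, since all smooth priors give the same limit. The usual criterion is that of Welch and Peers [18], extended in [11, 16]: a prior that solves a certain differential equation reduces the coverage error of posterior quantiles from $O(n^{-1/2})$ to $O(n^{-1})$.

That theory uses several derivatives of the log-likelihood together with Edgeworth expansions; see [5]. A separate theory treats densities with a jump at an unknown endpoint [8, 19]. Two-piece models belong to neither class. Their information matrix and objective priors are studied in [14, 17], and first-order asymptotics in [1, 13]. Refined approximations for non-smooth point estimators include [4, 7, 12]. We know of no pointwise matching theorem for likelihoods with corners or cusps.

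The two-piece Laplace model, which fits best in the first application in [15], shows the difficulty. The quadratic approximation to its log-likelihood has a random error of order $n^{-1/4}$, larger than the effect of the prior. With a binary covariate, the efficient score for the slope takes only finitely many values, so Cramér's condition fails as well.

We prove a general coverage expansion that overcomes both obstacles, and we show that a corner is the roughest singularity for which the rate $n^{-1}$ survives. The proof does not expand the sampling distribution of an estimator. It shows that the coverage probability is, up to a small error, a smooth function of the parameter. This turns an averaged identity into a pointwise one. The identity is the one behind the shrinkage argument of Bickel and Ghosh [2]. We also use Lindeberg's replacement method and the block conditioning familiar from $U$-statistics [3].

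Section 2 introduces the error distributions, and Section 3 states the general theorem. Section 4 treats regression, the choice of prior and the sharpness of the rate. Section 5 allows censoring. All proofs are in the Appendices.

## 2. Background on two-piece distributions

In the parameterisation of [10], the two-piece density with mode zero is
$$
s(e\mid\sigma,\gamma,\delta)=\frac1\sigma f\Big(\frac{|e|}{\sigma(1-\gamma\,\mathrm{sgn}\,e)}\,\Big|\,\delta\Big),\qquad \sigma>0,\quad -1<\gamma<1. \tag{1}
$$
The baseline $f$ is symmetric, continuous, positive and strictly decreasing in $|z|$. The shape parameter $\delta$ ranges over an open interval and may be absent.

We assume that $\ell(z,\delta)=\log f(z\mid\delta)$ is smooth for $z>0$. Let $D$ be any product, possibly empty, of the operators $z\partial_z$ and $\partial_\delta$. The following bounds are required for every $D$, locally uniformly in $\delta$.

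**(B1)** For $0<z\le1$, $|\partial_z^2D\ell|\le Cz^{\nu-2}$. Either $\nu\in(1,2]$, and we put $\kappa=1$; or $\nu\in(1/2,1)$ and $\partial_z\ell$ is unbounded near zero, and we put $\kappa=\nu$.

**(B2)** For $z\ge1$, either $|D\ell|\le Cz^C$ and $f\le Ce^{-z^c}$, or $|D\ell|\le C\log^C(2+z)$ and $f\le Cz^{-1-c}$.

**(B3)** In the symmetric family $\sigma^{-1}f(z/\sigma\mid\delta)$ the information matrix is nonsingular, and weak convergence to a member of the family implies convergence of $(\sigma,\delta)$.

The normal, logistic and Laplace baselines satisfy these conditions with $\kappa=1$. So does the Student-$t$ baseline with unknown degrees of freedom in $(0,\infty)$. The scale mixture of normals $f\propto\exp(-|z|^\kappa)$, $1/2<\kappa<1$, satisfies them with exponent $\kappa$. For $\kappa\le1/2$ its Fisher information is infinite [9].

## 3. Coverage under a moving singularity

Let $Y_1,\dots,Y_n$ be independent, with values in a finite union of copies of $\mathbb R$. Their densities $p_j(y\mid\theta)$, $\theta\in\Theta\subset\mathbb R^d$, are mutually absolutely continuous. The prior density $\pi$ may be improper. We work on a small ball $U$, near which $\log\pi$ is smooth. The densities may depend on $n$, but constants do not depend on $n$, $j$ or $\theta\in U$.

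The coverage of the posterior $\alpha$-quantile of the first coordinate is
$$
C_n(\theta,\alpha)=P_\theta\{\Pi(\vartheta_1\le\theta_1\mid Y)\le\alpha\}.
$$
We set $\Pi=0$ if the posterior is improper. Coordinates are needed only near $U$, so the target may be the first coordinate of a local chart.

Let $m_j(\theta)$ be a shift, to be thought of as the position of the singularity, and define
$$
g_j(\theta,e)=p_j(e+m_j(\theta)\mid\theta),\qquad
\lambda_j(\theta,u,e)=\log\frac{p_j(e+m_j(\theta)\mid\theta+u)}{g_j(\theta,e)},\qquad |u|\le t_0 .
$$
We assume that both functions are smooth in $\theta$, with derivatives jointly continuous in $(\theta,u)$. They need not be differentiable in $u$. For a given $k$, let $\partial$ range over the $\theta$-derivatives of orders $0,\dots,k$, and put
$$
\bar g_j(e)=\sup_{\theta,u,\partial}(1+e^{\lambda_j})|\partial g_j|,\qquad
\Lambda_j(t,e)=\sup_{\theta,|u|\le t,\partial}|\partial\lambda_j| .
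$$
Fix $\kappa\in(1/2,1]$ and consider the following conditions.

**(C1)** For every $k$, $\int\Lambda_j(t,\cdot)^2\bar g_j\le Ct^2$ and
$$|\partial\lambda_j(\theta,u,e)-\partial\lambda_j(\theta,v,e)|\le M_j(e)|u-v|^\kappa,$$
where $M_j\ge1$ and $\int M_j^l\bar g_j\le C_l$ for every $l$.

**(C2)** There is a matrix $I(\theta)$, with bounded inverse and bounded derivatives of every order, such that for $|u|,|v|\le t$ the function
$$
\frac1n\sum_j\int\lambda_j(\theta,u,e)\lambda_j(\theta,v,e)g_j(\theta,e)\,de-u^\top I(\theta)v
$$
and each of its $\theta$-derivatives are $O(t^{2\kappa+1})$. We write $a=a(\theta)$ for the first column of $I^{-1}$ divided by $\{(I^{-1})_{11}\}^{1/2}$.

**(C3)** For each $\theta\in U$ and at least $cn$ indices $j$, there is an interval $\mathcal E$ on which $g_j\ge c$, $M_j\le C$ (for $k=0$), and the following hold.

- (a) For $|u|\le t$, $\lambda_j$ is absolutely continuous in $e$ and $|\partial_e\lambda_j|\le G_t(e)$, where $G_t\le C$ and $\int_{\mathcal E}G_t\le Ct$.
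- (b) There are sets $\mathcal E_0,\mathcal E_1\subset\mathcal E$, of measure at least $c$, such that for $e\in\mathcal E_0$ and $e'\in\mathcal E_1$,
$$\lambda_j(\theta,u,e')-\lambda_j(\theta,u,e)=u^\top\mathsf v+O(|u|^2),$$
where the vector $\mathsf v=\mathsf v(j,e,e')$ satisfies $|\mathsf v|\le C$ and $|a^\top\mathsf v|\ge c$.

**(C4)** For each $r_0>0$ and $\theta\in U$ there is an event $\mathcal A$ with $P_\theta(\mathcal A^c)\le Ce^{-cn}$ and $\int_{|\vartheta-\theta|>r_0}P_\vartheta(\mathcal A)\pi(\vartheta)\,d\vartheta\le Ce^{-cn}$.

Condition (C3) replaces Cramér's condition. It asks that the log-likelihood be Lipschitz in the observation across an interval on which the efficient score changes its value. The change may be a jump.

**Theorem 1.** *Assume (C1)–(C4) and let $z=\Phi^{-1}(\alpha)$. The vector field $J=J_n(\theta,z)$ defined in (9) and each of its $\theta$-derivatives are $O(n^{1/2-\kappa})$. For every $c_0<(2\kappa-1)/4$,*
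$$
C_n(\theta,\alpha)=\alpha+\frac{\phi(z)\operatorname{div}(\pi a)}{\pi\sqrt n}-\frac{\operatorname{div}(\pi J)}{\pi\sqrt n}-\frac{z\phi(z)}{2n\pi}\sum_{i,k}\partial_i\partial_k(\pi a_ia_k)+O(n^{-\kappa-c_0}), \tag{2}
$$
*uniformly on compact subsets of $U\times(0,1)$. In particular,*
$$
C_n(\theta,\alpha)=\alpha+n^{-1/2}\phi(z)\frac{\operatorname{div}(\pi a)}{\pi}+O(n^{-\kappa}). \tag{3}
$$

The equation $\operatorname{div}(\pi a)=0$ is that of Welch and Peers [11, 18]. When $\kappa=1$ it therefore gives the same $O(n^{-1})$ error as in smooth models.

## 4. Linear regression with two-piece errors

Consider the model
$$
y_j=x_j^\top\beta+\varepsilon_j,\qquad j=1,\dots,n,\quad\beta\in\mathbb R^p, \tag{4}
$$
with independent errors of density (1) satisfying (B1)–(B3). The covariates are bounded, and the smallest eigenvalue of $X^\top X/n$ is bounded away from zero.

We allow any smooth positive prior such that
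$$\pi\le\pi_1(\beta,\sigma,\gamma,\delta)+\sigma^{-q}\pi_0(\gamma,\delta),$$
with $\pi_0$ and $\pi_1$ integrable. If $q\ne1$ we also require $f(z\mid\delta)\le C(1+|z|)^{-1-c}$ uniformly in $\delta$. This is automatic when there is no shape parameter.

A *target* $\psi$ is either a nonzero linear combination of $\beta$, or a smooth function of the parameters with nonzero gradient in $(\sigma,\gamma,\delta)$. Examples are $\sigma$, $\gamma$, $\delta$ and the conditional quantiles of the response other than the mode.

**Theorem 2.** *For model (4) and any target, (C1)–(C4) hold in suitable coordinates near each parameter value. Hence (3) holds with $a=I^{-1}\nabla\psi/(\nabla\psi^\top I^{-1}\nabla\psi)^{1/2}$, where $I$ is the Fisher information divided by $n$.*

### Choice of the prior

Put $i_k=2\int_0^\infty z^k(\partial_z\ell)^2f\,dz$ for $k=0,1,2$.

**Corollary 1.** *Consider model (4).*

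1. *Under any prior of the form $w(\sigma,\delta)(1-\gamma^2)^{-1/2}$ in the class above, the coverage error is $O(n^{-\kappa})$ for $\gamma$ and for every linear combination of $\beta$.*
2. *Suppose there is no shape parameter. Under the prior $\sigma^{-q}(1-\gamma^2)^{-1/2}$, the coverage for $\sigma$ is*
$$\alpha+n^{-1/2}\phi(z)\frac{1-q}{\sqrt{i_2-1}}+O(n^{-\kappa}).$$
*Up to a constant, $\pi_{IJ}=\sigma^{-1}(1-\gamma^2)^{-1/2}$ is the only prior in the class whose error is $o(n^{-1/2})$ for each of $\beta_1,\dots,\beta_p,\sigma,\gamma$ at every parameter value.*

The prior $\pi_{IJ}$ is the independence Jeffreys prior of [14], which is used in [15]. For the normal, logistic and Laplace baselines its error is $O(n^{-1})$ for every parameter. For Student-$t$ errors the same rate holds for $\beta$ and $\gamma$, whatever smooth proper prior is placed on the degrees of freedom.

### Sharpness of the rate

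Define
$$
\chi(\gamma)=\sqrt{1-\gamma^2}\,\Big\{\Big(\frac{1+\gamma}{1-\gamma}\Big)^\kappa+\Big(\frac{1-\gamma}{1+\gamma}\Big)^\kappa-2\cos(\pi\kappa)\Big\}.
$$

**Theorem 3.** *Let $f\propto\exp(-|z|^\kappa)$ with $1/2<\kappa<1$. Suppose that (4) has an intercept, take $\gamma$ as the target, and fix $\alpha\in(0,1)$.*

1. *Under $\pi_{IJ}$,*
$$C_n(\theta,\alpha)=\alpha+k_n\sqrt{1-\gamma^2}\,\chi'(\gamma)\,n^{-\kappa}+o(n^{-\kappa}),$$
*where $k_n$ does not depend on $\theta$ and is bounded away from $0$ and $\infty$.*
2. *No fixed prior in the class has coverage error $o(n^{-\kappa})$ at every point of a nonempty open set.*

The function $\chi$ is analytic and tends to infinity as $\gamma\to\pm1$, so the zeros of $\chi'$ are isolated. Thus, within the exponential power family, the Welch–Peers rate $n^{-1}$ is attained for every exponent at least one and for no exponent in $(1/2,1)$.

## 5. Accelerated failure time models

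Now let $y_j$ in (4) be a log survival time. We observe $\min(y_j,c_j)$ and whether $y_j\le c_j$. The log censoring times $c_j\in\mathbb R\cup\{+\infty\}$ are independent of each other and of the errors, and their laws do not involve $\theta$.

We assume that $c_j$ has a smooth sub-density $r_j$ on $\mathbb R$, that $\sup_j\int|r_j^{(k)}|<\infty$ for every $k$, and that $\inf_jP(c_j>y)>0$ for every $y$. Lognormal, log-logistic and Weibull censoring times are examples.

**Theorem 4.** *Theorem 2 holds for the censored model, with $I$ computed from the censored observations. In particular, equal-tailed credible intervals have coverage error $O(n^{-\kappa})$ for every target and every prior in the class.*

The last assertion follows from (3) because $\phi$ is even. For one-sided limits, (3) gives the leading error explicitly. The matching equation now involves the censoring distribution through $I$.

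## 6. Discussion

Probability matching requires much less smoothness than the classical proofs use. It suffices that the model vary smoothly when viewed from the position of its singularity. The roughness then enters the coverage only through the field $J$.

Several cases remain outside our results. We assume a correctly specified model with finite Fisher information, and the bounds are not uniform as $\gamma\to\pm1$. Theorem 4 excludes censoring at a fixed time, which is the scheme simulated in [15]. Nonlinear functions of $\beta$ alone are not among our targets.

## Appendix A. Proof of Theorem 1

Fix a small $\varepsilon>0$ and put
$$
\rho=(\log n)^2,\qquad t_n=\rho/\sqrt n,\qquad \eta=n^{1/2-\kappa},\qquad \mathbb B=\{h\in\mathbb R^d:|h|\le\rho\}.
$$
We write $\|\cdot\|$ for the supremum norm on $\mathbb B$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The relation $x\lesssim y$ means $|x|\le n^{C\varepsilon}y$ for large $n$, with $C$ independent of $\varepsilon$. All bounds are locally uniform in $(\theta,\alpha)$.

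With $e_j=Y_j-m_j(\theta)$, let
$$
L(h)=\sum_j\lambda_j(\theta,h/\sqrt n,e_j)+\log\frac{\pi(\theta+h/\sqrt n)}{\pi(\theta)},\qquad h\in\mathbb B.
$$
Let $\langle\cdot\rangle$ denote the average under the density proportional to $e^L$ on $\mathbb B$.

### A.1. Localisation

For $k\ge3$,
$$
\int\Lambda_j(t,\cdot)^k\bar g_j=O(t^{2\kappa+1}),\quad\text{and this is }o(t^{2\kappa+1})\text{ if }\kappa<1. \tag{5}
$$
For $\kappa=1$, use $\Lambda_j\le M_jt$. For $\kappa<1$, use $\Lambda_j^k\le t^{(3\kappa-1)/2}\Lambda_j^2$ on $\{M_j\le t^{(\kappa-1)/2}\}$, and the moments of $M_j$ on the complement.

Since $\int(e^{\lambda_j}-1)g_j=0$ for all $\theta$, it follows that $\int(\lambda_j+\lambda_j^2/2)g_j$ and its $\theta$-derivatives obey the bounds in (5). Define
$$
b(h)=\mathbb EL(h)+\tfrac12h^\top Ih,\qquad K(h,h')=\operatorname{Cov}\{L(h),L(h')\}-h^\top Ih'
$$
on $\mathbb B$, and set both functions to zero elsewhere. By (C2), every $\theta$-derivative, including that of order zero, satisfies
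$$
|\partial b(h)|+|\partial K(h,h')|\le C\eta(1+|h|+|h'|)^4. \tag{6}
$$

Let $\Delta\in\mathbb R^d$ collect the values of $L-\mathbb EL$ at the coordinate unit vectors. Write
$$
L=Q_\Delta+b+r,\qquad Q_\Delta(h)=h^\top\Delta-\tfrac12h^\top Ih,\qquad r(h)=L(h)-\mathbb EL(h)-h^\top\Delta.
$$
By (6), $\operatorname{Var}\Delta=I+O(\eta)$, $\operatorname{Var}r(h)\lesssim\eta$ and $\operatorname{Cov}\{\Delta,r(h)\}\lesssim\eta$.

Replacing the $j$th summand by zero when $M_j>n^\varepsilon$ changes $L$ only on a negligible event, and changes its first two moments negligibly. When this truncation is made, each summand has norm $\lesssim n^{-\kappa/2}=n^{-1/4}\sqrt\eta$.

We also use the following consequence of Bernstein's inequality, applied on a grid of polynomially small mesh. Let $F$ be a sum of at most $n$ independent centred random functions on $\mathbb B$. Suppose they have norms at most $s$ and polynomially bounded Hölder constants, and that $\operatorname{Var}F(h)\le v^2$. Then w.o.p.
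$$
\|F\|\le v\log n+s\log^2n+n^{-10}. \tag{7}
$$

**Lemma 1.** *W.o.p., $|\Delta|\le C\log n$, $\|b+r\|\lesssim\sqrt\eta$, and the posterior is proper with $\Pi(|\vartheta-\theta|>t_n\mid Y)\le e^{-c\rho^2}$.*

*Proof.* The first two bounds follow from (6), (7) and the truncation. They show that the integral of the likelihood ratio against $\pi$ over $|\vartheta-\theta|\le t_n$ is at least $n^{-C}$.

For $t_n\le|u|\le r_0$, with $r_0$ small, (C2) and (5) give
$$
\mathbb E\exp\Big\{\tfrac12\sum_j\lambda_j\Big\}=\prod_j\big\{1-\tfrac18\mathbb E\lambda_j^2+O(|u|^{2\kappa+1})\big\}\le e^{-cn|u|^2}.
$$
Markov's inequality on a grid, together with (C1), shows that w.o.p. $\sum_j\lambda_j\le-c\rho^2$ throughout this region. By (C4) and Markov's inequality, the integral over $|u|>r_0$ is w.o.p. at most $e^{-cn}$. ∎

### A.2. High frequencies

Let
$$T(L)=\log\int_{\mathbb B,\,h_1<0}e^L-\log\int_{\mathbb B,\,h_1>0}e^L.$$
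This is the logit of $V=\langle1\{h_1\le0\}\rangle$. Its derivatives of each positive order are bounded on $C(\mathbb B)$, since they are differences of cumulants.

**Lemma 2.** *$\mathbb Ee^{i\xi T(L)}$ is negligible, uniformly for $n^\varepsilon\le|\xi|\le2n^2$.*

*Proof.* Call $L_0$ *nearly Gaussian* if $\|L_0-Q_{\Delta_0}\|\le n^{-c}$ for some $|\Delta_0|\le C\log n$. For such $L_0$ and bounded $\mathsf v$, a Gaussian computation gives
$$
T'(L_0)[\mathsf v^\top h]=-a^\top\mathsf v\,\frac{\phi(x)}{\Phi(x)\{1-\Phi(x)\}}+o(1)
$$
for some real $x$. The ratio is bounded below. For the indices in (C3), put $\tau_j(e)=T'(L_0)[\lambda_j(\theta,\cdot/\sqrt n,e)]$. Then (C3)(b) gives
$$
|\tau_j(e')-\tau_j(e)|\ge cn^{-1/2},\qquad e\in\mathcal E_0,\ e'\in\mathcal E_1. \tag{8}
$$

We shall construct a $\sigma$-field $\mathcal F$ and a decomposition $L=L_0+S$, where $L_0$ is $\mathcal F$-measurable and $S=\sum_{j=1}^mD_j$. The $D_j$ are conditionally independent and centred, with $\|D_j\|\le Cs$. The number $|\xi|s$ is below a small constant, $|\xi|s\sqrt m\le\rho^C$, and w.o.p.
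$$
\xi^2\sum_j\operatorname{Var}\{T'(L_0)[D_j]\mid\mathcal F\}\ge c\rho. \tag{$*$}
$$
By (7), such a decomposition has $\|S\|\le\rho^C/|\xi|$ w.o.p.

*Case $|\xi|\le n^{2/5}$.* Let $\tilde P_j$ be the equal mixture of the uniform laws on $\mathcal E_0$ and $\mathcal E_1$. Since $g_j\ge c$ on $\mathcal E$, we may generate $e_j$ from $\tilde P_j$ when an independent coin with fixed success probability succeeds, and from a residual law otherwise.

Select the first $m=\lceil n\rho/\xi^2\rceil$ successes, which exist w.o.p. Let $\mathcal F$ record the coins and the unselected observations, and let the $D_j$ be the centred selected summands. By (C3)(a) we may take $s=t_n$. The bound on $S$ and Lemma 1 show that $L_0$ is nearly Gaussian w.o.p. By (8) each variance in $(*)$ is at least $c/n$, which proves $(*)$.

*Case $|\xi|>n^{2/5}$.* Let $\tilde P_j$ have density proportional to $G_{t_n}+t_n$ on $\mathcal E$. This density is at most $C/t_n$, so the same construction works with success probability $ct_n$. Parameterise $\mathcal E$ by the distribution function of $\tilde P_j$. In this coordinate the summand, viewed as an element of $C(\mathbb B)$, is $Ct_n$-Lipschitz.

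Divide $\mathcal E$ into $N=\lceil C_1|\xi|t_n\rceil$ intervals of equal $\tilde P_j$-probability, called cells, with $C_1$ large. Put $s=t_n/N$, and select the first
$$m=\lceil\rho^6/(\xi s)^2\rceil\le C\rho^6n^{1/5}$$
successes. These exist w.o.p. Let $L_1$ be $L$ without the selected summands. Then $\|L-L_1\|\le Cmt_n^\kappa\le n^{-c}$, so $L_1$ is nearly Gaussian w.o.p.

Condition on the coins and the unselected observations, and form $\tau_j$ from $L_1$. By (8), its oscillations over the cells sum to at least $cNs/\rho$, and each oscillation is at most $Cs$. Hence a proportion at least $c/\rho$ of the cells have oscillation at least $cs/\rho$. By the Lipschitz bound, each such cell contains two subintervals, of conditional probability at least $c/\rho$, on which the values of $\tau_j$ differ by at least $cs/\rho$. The conditional variance in that cell is therefore at least $cs^2/\rho^3$.

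Now let $\mathcal F$ also record the cells of the selected observations, and centre the selected summands within their cells. The cells are independent and uniform, and $m\ge c\rho^6$. So w.o.p. at least $cm/\rho$ of them are of the kind just described. Since $T'(L_0)-T'(L_1)$ has norm $O(n^{-c})$, the variance bounds persist at $L_0$. The left side of $(*)$ is thus at least $c\xi^2ms^2/\rho^4\ge c\rho^2$.

*Conclusion.* Expand $T(L_0+S)$ to order $k$, and let $P(S)$ be the sum of the terms of degrees $2,\dots,k$. W.o.p., $|\xi P(S)|\le\rho^C/|\xi|\le n^{-\varepsilon/2}$, and so
$$
e^{i\xi T(L)}=e^{i\xi T(L_0)+i\xi T'(L_0)[S]}\sum_{l<k}\frac{\{i\xi P(S)\}^l}{l!}+O(n^{-k\varepsilon/2}).
$$
Off this event both sides are polynomially bounded.

The sum expands into polynomially many polynomially bounded terms, each depending on at most $k^2$ of the $D_j$. In the conditional expectation of any such term, every other index contributes a factor of modulus at most $\exp(-c\xi^2\operatorname{Var}\{T'(L_0)[D_j]\mid\mathcal F\})$, because $|\xi|s$ is small. By $(*)$ the product of these factors is at most $C_ke^{-c\rho}$, which is negligible. Since $k$ is arbitrary, the lemma follows. ∎

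### A.3. The coverage is nearly smooth

Let $\mathsf k$ be an even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Multiply the measure $n^\varepsilon\mathsf k\{n^\varepsilon(x-\operatorname{logit}\alpha)\}\,dx$ by a fixed smooth cutoff equal to one near $\operatorname{logit}\alpha$. Let $\mu$ be its image under $x\mapsto\Phi^{-1}\{e^x/(1+e^x)\}$.

The signed measure $\mu$ has bounded total variation and fixed compact support. All moments of $\mathsf k$ of positive order vanish. Hence $\int F\,d\mu-F(z)$ is negligible whenever $F$ has locally bounded derivatives of every order. Define
$$
g(v)=\int\big[1\{v\le\Phi(y)\}-\Phi(y)\big]\,\mu(dy),\qquad H(\theta)=\mathbb E_\theta\,g(V).
$$
Then $\int_0^1g=0$ and $|g^{(k)}|\le C_kn^{k\varepsilon}$.

**Lemma 3.** *$C_n(\theta,\alpha)-\alpha=H(\theta)+O(n^{\varepsilon-2})$. The derivatives of $H$ of order $k$ are $O(n^{3k\varepsilon})$.*

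*Proof.* Esseen's inequality [6] states that an interval of length $1/A$ has probability at most $CA^{-1}\int_{-A}^A|\mathbb Ee^{i\xi T}|\,d\xi$. By Lemma 2, intervals of length $n^{-2}$ thus have probability $O(n^{\varepsilon-2})$ under the law of $T$.

Within this error we may replace the posterior by its restriction to $\mathbb B$, by Lemma 1. We may also convolve the distribution function of $T$ with $n^2\mathsf k(n^2\cdot)$. By Fourier inversion and Lemma 2, changing the scale of this convolution from $n^2$ to $n^\varepsilon$ has a negligible effect. So does the cutoff. This proves the first assertion.

For a functional $\Psi$ on $C(\mathbb B)$, let $\|\Psi\|_l$ be the largest supremum norm of its derivatives of orders $0,\dots,l$. Regard $\lambda_j(\theta,e)$ as a function of $h$, and define
$$
(\mathcal T_j^\partial\Psi)(L)=\partial\int\Psi\{L+\lambda_j(\theta,e)\}\,g_j(\theta,e)\,de .
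$$
If $\partial$ has order zero, this operator is a contraction in each norm. If $\partial$ has order $k\ge1$, we claim that
$$
\|\mathcal T_j^\partial\Psi\|_l\le Ct_n^2\|\Psi\|_{l+2k}.
$$

To see this, write $\Psi(L+\lambda_j)=\Psi(L)+\Psi'(L)[\lambda_j]+R(\lambda_j)$. The first term contributes nothing, since $\int g_j=1$. The second contributes $O(t_n^2)\|\Psi\|_1$, since $\int\lambda_jg_j=-\int(e^{\lambda_j}-1-\lambda_j)g_j$. The $\theta$-derivatives of $R(\lambda_j)$ of order at most $k$ are bounded by $C\|\Psi\|_{2k}(\Lambda_j^2+\Lambda_j^{k+2})$, so (C1) and (5) bound the third term. The same argument applies to the derivatives of $\Psi$, which proves the claim.

Apply Leibniz's rule to $H$, taking $\Psi(L)=g(V)$, for which $\|\Psi\|_l\le C_ln^{l\varepsilon}$. The prior term in $L$ has bounded $\theta$-derivatives. In a derivative of order $k$, there are $O(n^i)$ terms that differentiate exactly $i\le k$ observations, and each is $O(t_n^{2i}n^{2k\varepsilon})$. The total is $O(\rho^{2k}n^{2k\varepsilon})$. ∎

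### A.4. Two posterior moments

Let $Z\sim N(0,I^{-1})$ and write $Z=aW+Z^\perp$, where $W=Z_1/a_1$ is standard normal and independent of $Z^\perp$. Put
$$\zeta=1\{W\le z\}-\Phi(z),\qquad \Xi=(Z-az)\zeta+a\phi(z).$$
Both have mean zero. For a point $\hat h$ and a function $f$ on $\mathbb R^d$, define
$$
\begin{aligned}
A[f]&=\mathbb E[\Xi f(\hat h+Z)],\\
B[f,f]&=\tfrac12\mathbb E\big[\Xi\{f(\hat h+Z)-\mathbb Ef(\hat h+Z)\}^2\big]+\frac{a}{2\phi(z)}\{\mathbb E\,\zeta f(\hat h+Z)\}^2\\
&\quad-\mathbb E[\zeta f(\hat h+Z)]\;\mathbb E[Z^\perp f(\hat h+az+Z^\perp)].
\end{aligned}
$$
Let $B[K]$ be obtained by replacing $f(h)f(h')$ with $K(h,h')$. We define
$$
J(\theta,z)=\mathbb E\{A[b]+B[K]\},\qquad \hat h\sim N(0,I^{-1}). \tag{9}
$$

To differentiate (9), take as integration variables the point $o=\hat h+az$ and the arguments of $b$ and $K$. Then $\zeta=1\{h_1\le o_1\}-\Phi(z)$, and the point $o+Z^\perp$ lies on the hyperplane $h_1=o_1$. The parameter $I$ now enters only through polynomials and Gaussian densities, and $z$ also enters smoothly. By (6), $J$ and all its derivatives in $(\theta,z)$ are $O(\eta)$.

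Let $V(h)$ be the distribution function of the first coordinate under $\langle\cdot\rangle$, evaluated at $h_1$.

**Lemma 4.** *We have*
$$
\mathbb E\langle h\,g(V(h))\rangle+a\phi(z)-J\lesssim\eta^{3/2},\qquad
\mathbb E\langle hh^\top g(V(h))\rangle+z\phi(z)aa^\top\lesssim\eta^{1/2}.
$$

*Proof.* For bounded $f$, let $\mathsf m(\Delta,f)$ be the mean of $h\,g(V(h))$ under the density proportional to $e^{Q_\Delta+f}$ on $\mathbb R^d$, with $V$ computed from that density. By Lemma 1, $\langle h\,g(V(h))\rangle$ differs negligibly from $\mathsf m(\Delta,(b+r)1_{\mathbb B})$ w.o.p.

Put $\hat h=I^{-1}\Delta$ and
$$f^*=\frac{e^{f(\hat h+Z)}}{\mathbb Ee^{f(\hat h+Z)}}-1,\qquad F(y)=\mathbb E[f^*1\{W\le y\}].$$
Since $\int g=0$, we have $\mathsf m=\mathbb E[Z\,g\{\Phi(W)+F(W)\}(1+f^*)]$. With $g$ and its derivatives evaluated at $\Phi(W)$, this equals
$$
\mathbb E[Zg]+\mathbb E[Z\{gf^*+g'F(W)\}]+\mathbb E\big[Z\{g'F(W)f^*+\tfrac12g''F(W)^2\}\big], \tag{10}
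$$
up to an error $\lesssim\sup|f|^3$.

Now $\mu(dy)=-g'(\Phi(y))\phi(y)\,dy$. In the last expectation of (10), the contribution of $aW$ is
$$
a\int y\,d\{g'(\Phi(y))F(y)^2/2\}=a\int\frac{F(y)^2}{2\phi(y)}\,\mu(dy).
$$
The contribution of $Z^\perp$ is $-\int F(y)\,\mathbb E[Z^\perp f^*\mid W=y]\,\mu(dy)$. The first-order terms give the $\mu$-average over $z$ of $\mathbb E[\Xi f^*]$. Expanding $f^*$ to second order in $f$, we obtain
$$
\mathsf m(\Delta,f)=-a\int\phi\,d\mu+\bar A_\Delta[f]+\bar B_\Delta[f,f]+\text{error},\qquad\text{error}\lesssim\sup|f|^3,
$$
where bars denote $\mu$-averages over $z$.

The form (10) shows that $\bar A_\Delta$ and $\bar B_\Delta$ are built from integrals $\int kf$, $\int kf^2$ and $\iint kf\otimes f$. The kernels $k$, and their first three $\Delta$-derivatives, are $\lesssim1$. Hence $\bar A_\Delta$, $\bar B_\Delta$ and these derivatives have norms $\lesssim1$ on $L^2(\mathbb B)$. Up to an error $\lesssim\eta^{3/2}$, it remains to compute the mean of
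$$\bar A_\Delta[b+r]+\bar B_\Delta[r,r].$$

Write $(\Delta,r)=\sum_j(\Delta_j,r_j)$, with the summands truncated as in A.1. Put $x_j=|\Delta_j|$ and $y_j=\|r_j\|_{L^2}$. Then
$$\sum_j\mathbb Ex_j^2\le C,\qquad \sum_j\mathbb Ey_j^2\lesssim\eta,\qquad x_j+y_j\lesssim n^{-1/4}\sqrt\eta.$$

Replace the summands, one at a time, by Gaussian elements with the same covariance. The third-order Taylor remainder at step $j$ is
$$\lesssim(1+R_j)(x_j^3R_j+x_j^2y_j+x_jy_j^2),$$
where $R_j$ depends only on the other summands and $\mathbb ER_j^2\lesssim\eta$. The Gaussian remainders satisfy the corresponding moment bounds. By Cauchy–Schwarz, the total error is $\lesssim n^{-1/4}\eta\le\eta^{3/2}$.

For the Gaussian pair, put $\Sigma=\operatorname{Var}\Delta$ and $k(h)=\operatorname{Cov}\{\Delta,r(h)\}\lesssim\eta$. Then $r-k^\top\Sigma^{-1}\Delta$ is independent of $\Delta$. Up to an error $\lesssim\eta^2$, the required mean is
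$$
\mathbb E\{\bar A_\Delta[b+k^\top I^{-1}\Delta]+\bar B_\Delta[\operatorname{Cov}r]\},\qquad\Delta\sim N(0,I).
$$

Differentiating the identity $\mathsf m(\Delta+v,f)=\mathsf m(\Delta,f+v^\top h)$ gives $\partial_{\Delta_i}\bar A_\Delta[f]=2\bar B_\Delta[h_i,f]$. Since $\mathsf m(\Delta,0)$ is constant, it also gives $\bar B_\Delta[h_i,h_l]=0$. On $\mathbb B^2$,
$$
K(h,h')=\operatorname{Cov}\{r(h),r(h')\}+h^\top k(h')+k(h)^\top h'+h^\top(\Sigma-I)h'.
$$
Gaussian integration by parts therefore turns the last mean into $\mathbb E\{\bar A_\Delta[b]+\bar B_\Delta[K]\}$. Restricting the linear functions to $\mathbb B$ causes a negligible error. This mean is $\int J(\theta,y)\,\mu(dy)$, which differs negligibly from $J(\theta,z)$. The first assertion follows.

For the second, dropping $b+r$ costs $\lesssim\sqrt\eta$. Then use $\mathbb E\hat h=0$, $\mathbb E\zeta=0$ and $\mathbb E[ZZ^\top\zeta]=-z\phi(z)aa^\top$. ∎

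### A.5. Completion of the proof

Let $w$ be smooth with compact support in $U$. Let $\mathcal V(\vartheta)$ be the posterior distribution function of the target, evaluated at $\vartheta_1$. The measure $\pi(\theta)\,d\theta\,P_\theta(dy)\,\Pi(d\vartheta\mid y)$ is symmetric in $\theta$ and $\vartheta$. Hence it gives equal integrals to
$$
w(\theta)g(\mathcal V(\theta))1\{|\vartheta-\theta|\le t_n\}\quad\text{and}\quad w(\vartheta)g(\mathcal V(\vartheta))1\{|\vartheta-\theta|\le t_n\}.
$$
By Lemma 1, up to a negligible multiple of $\sup|w|$,
$$
\int w\pi H\,d\theta=\int\pi(\theta)\,\mathbb E_\theta\big\langle w(\theta+h/\sqrt n)\,g(V(h))\big\rangle\,d\theta .
$$

Expand $w$ to second order. The constant term vanishes, because $V(h)$ is uniform under $\langle\cdot\rangle$. Insert Lemma 4 and integrate by parts. Writing
$$
\mathcal R=\pi H-\frac{\phi(z)\operatorname{div}(\pi a)-\operatorname{div}(\pi J)}{\sqrt n}+\frac{z\phi(z)}{2n}\sum_{i,k}\partial_i\partial_k(\pi a_ia_k),
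$$
we obtain
$$\int w\mathcal R\lesssim n^{-1/2}\eta^{3/2}\|w\|_{C^3}.$$

Take $w$ to be a kernel of bandwidth $n^{-4\varepsilon}$ centred at $\theta$, with integral one and vanishing moments of orders $1,\dots,k-1$. Then $\|w\|_{C^3}\le Cn^{4(d+3)\varepsilon}$. By Lemma 3, the derivatives of $\mathcal R$ of order $k$ are $O(n^{3k\varepsilon})$, so
$$\mathcal R(\theta)=\int w\mathcal R+O(n^{-k\varepsilon}).$$
Since $n^{-1/2}\eta^{3/2}=n^{-\kappa-(2\kappa-1)/4}$, choosing $\varepsilon$ small and then $k$ large proves (2). ∎

## Appendix B. Proofs of Theorems 2 and 4 and Corollary 1

Theorem 2 is the case $c_j=+\infty$ of Theorem 4. Choose local coordinates that include the target and a nonsingular linear transformation of $\beta$. The increment $u_\beta$ is then a fixed linear function of $u$. Take $m_j=x_j^\top\beta$.

Let $\ell_1(e,\theta)=\log s(e\mid\sigma,\gamma,\delta)$ and $\ell_0(e,\theta)=\log\int_e^\infty s$. For uncensored ($i=1$) and censored ($i=0$) observations,
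$$
\lambda_j=\ell_i(e-x_j^\top u_\beta,\theta+u)-\ell_i(e,\theta).
$$
The density $g_j$ is $e^{\ell_1}P(c_j>e+x_j^\top\beta)$ in the first case and $e^{\ell_0}r_j(e+x_j^\top\beta)$ in the second.

**Conditions (C1) and (C2).** Let $N(z)$ be $2+z$ or $\log(3+z)$, according to the alternative in (B2). Let $M$ denote $CN(|e|)^C$ if $i=1$ and $CN(\max(e,0))^C$ if $i=0$, with constants that may change. Every $\theta$-derivative $\partial\ell_i$ is continuous, and for $e\ne0$,
$$
|\partial\ell_i|\le M,\qquad|\partial_e\partial\ell_i|\le M(1+|e|^{\kappa-1}),\qquad|\partial_e^2\partial\ell_i|\le M(1+|e|^{\nu-2}). \tag{11}
$$

For $i=1$ this follows from (B1) and (B2), since differentiation in $\sigma$ or $\gamma$ acts on $\ell$ through $z\partial_z$. For $i=0$ and $e\le1$, differentiate under the integral; the survival function is bounded below there.

For $i=0$ and $e>1$, the derivatives are polynomials in the derivatives of $\ell_1$, the hazard, and conditional moments of the derivatives of $\ell_1$ given $\varepsilon_j>e$. The hazard is at most $M$, because $|\partial_e\ell_1|\le M$ on $[e,e+1]$. The conditional moments are at most $M$, because $P\{N(|\varepsilon_j|)>x\}\le Ce^{-x^c}$ and $-\ell_0(e)\le-\ell_1(e+1)\le M$.

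All powers of $M$ are integrable against $\bar g_j$. For $i=1$ this follows from (B2). For $i=0$, each $M^le^{\ell_0}$ is bounded, and the local suprema of the derivatives of $r_j$ are bounded and integrable, uniformly in $j$. The Hölder condition in (C1) follows from (11).

Let $\mathsf s_j(e)$ be the $u$-gradient of $\lambda_j$ at zero, for $e\neq0$. For $|u|\le t$, (11) gives the following bounds, which also hold for all $\theta$-derivatives:
$$
|\lambda_j|+t|\mathsf s_j|\le Mt(1+|e|^{\kappa-1}),\qquad
|\lambda_j-u^\top\mathsf s_j|\le Mt^2(1+|e|^{\nu-2})\quad\text{if }|e|>Ct. \tag{12}
$$
The first bound completes (C1), since $\kappa>1/2$. With $I=n^{-1}\sum_j\int\mathsf s_j\mathsf s_j^\top g_j$, the error in (C2) is at most
$$
Ct^2\int_0^{Ct}e^{2\kappa-2}\,de+Ct^3\Big(1+\int_{Ct}^1e^{\kappa+\nu-3}\,de\Big)=O(t^{2\kappa+1}).
$$

**The information matrix and (C3).** Put $S=\operatorname{sgn}e$, $z=|e|/\{\sigma(1-S\gamma)\}$ and $\ell'=\partial_z\ell$. The score for the location and $(\gamma,\sigma,\delta)$ is
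$$
\mathsf s(e)=\Big(\frac{-S\ell'}{\sigma(1-S\gamma)},\ \frac{Sz\ell'}{1-S\gamma},\ -\frac{1+z\ell'}{\sigma},\ \partial_\delta\ell\Big).
$$
The variables $S$ and $z$ are independent. Moreover, $S/(1-S\gamma)$ has mean zero and variance $1/(1-\gamma^2)$.

As in [14], the information matrix is therefore block diagonal. Its first block is nonsingular because $i_1^2<i_0i_2$, and its second by (B3). Thus no nontrivial combination of the components of $\mathsf s$ is constant.

If $\kappa<1$, no such combination is even constant on each half-line separately. Indeed, subtracting its values on the two sides would make $(v_1-v_2z)\ell'$ constant, where $v_1$ and $v_2$ are nonzero multiples of the first two coefficients. Near zero, $\ell'$ is unbounded and $z\ell'\to0$. This forces $v_1=v_2=0$, and (B3) then applies.

Consequently there are finitely many intervals $[e_0,e_1]$, with nonzero endpoints, whose increments $\mathsf s(e_1)-\mathsf s(e_0)$ span the score space. They can be taken to avoid zero when $\kappa<1$. The spanning property survives small changes of the endpoints and of $\theta$.

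For any unit vector $v$, the design condition gives $|(x_j^\top v_\beta,v_\gamma,v_\sigma,v_\delta)|\ge c$ for at least $cn$ indices. On bounded sets the density of an uncensored observation is bounded below. It follows that $I^{-1}$ is bounded. Taking $v=a/|a|$, it also follows that (C3)(b) holds, with $\mathcal E_0$ and $\mathcal E_1$ small neighbourhoods of the endpoints of one of these intervals.

For (C3)(a), take $G_t=Ct(1+|e|^{\nu-2})$ when $|e|>Ct$, and $G_t=C$ otherwise. If $\kappa=1$ its integral is $O(t)$ because $\nu>1$. If $\kappa<1$ the interval avoids zero.

**Condition (C4).** We first claim that finitely many functions $F_k\in C_c(\mathbb R^p\times\mathbb R)$ separate $\theta$ from all $\vartheta$ with $|\vartheta-\theta|\ge r_0$. Precisely, the means of some $F_k(x,y)$ under $\theta$ and $\vartheta$ differ by at least a constant $c_1>0$. Here $x$ has the empirical design law and $y$ is the uncensored response.

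Suppose not. Then, along a sequence of designs and parameters, $(X_l,X_l^\top\beta_l+\varepsilon_l)$ converges in law to $(X,X^\top\beta+\varepsilon)$. The matrix $\mathbb EXX^\top$ is nonsingular, and the parameters $\vartheta_l$ stay away from the limiting parameter $\theta$.

If $|\beta_l|\to\infty$ along a subsequence, there is a continuity set of covariate values, of positive limiting mass, on which the modes tend uniformly to $+\infty$ or to $-\infty$. The corresponding limiting sub-distribution function of the response is then convex or concave on all of $\mathbb R$. This is impossible.

So, along a subsequence, $\beta_l\to\beta^*$ and $\varepsilon_l$ converges in law to a variable $\varepsilon^*$ that is independent of $X$ and unimodal about zero. For almost every $x$, $\varepsilon^*$ has the law of $\varepsilon+x^\top(\beta-\beta^*)$. The mode of $\varepsilon$ is unique, so $\beta^*=\beta$. Convergence of $P(\varepsilon_l<0)$ gives $\gamma_l\to\gamma$, and (B3) then gives $\vartheta_l\to\theta$. This contradiction proves the claim.

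Estimate each mean by $n^{-1}\sum_j1\{y_j\le c_j\}F_k(x_j,y_j)/\bar R_j(y_j)$, where $\bar R_j(y)=P(c_j>y)$. These estimators are unbiased and have bounded summands. Let $\mathcal A_1$ be the event that all of them are within $c_1/4$ of their means under $\theta$. By Hoeffding's inequality, $P_\theta(\mathcal A_1^c)\le Ce^{-cn}$. For distant $\vartheta$, likewise, $P_\vartheta(\mathcal A_1)\le Ce^{-cn}$, even conditionally on any fixed number of observations. This handles the proper part $\pi_1$ of the prior bound.

For the improper part, choose $cn$ disjoint groups of $p+1$ indices, such that the first $p$ covariate vectors in each group have determinant at least $c$ in absolute value. This is possible by the Cauchy–Binet formula, since deleting a small fraction of the rows preserves the design condition.

Call a group *regular* if it is uncensored, its first $p$ responses lie in $[-1,1]$, and its last response exceeds their linear interpolant by an amount in $[1,2]$. Under $\theta$, each group is regular with probability at least $c$. The excess over the interpolant is $\sigma$ times a variable whose law does not involve $(\beta,\sigma)$. Integrating first over $\beta$ therefore gives
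$$
\iint P_\vartheta(\text{regular})\,d\beta\,\frac{d\sigma}{\sigma}\le\frac{2^p\log2}{|\det|},
$$
for all $\gamma$ and $\delta$. Under the uniform tail bound we also have $P_\vartheta(\text{regular})\le C\min(\sigma^c,\sigma^{-1})$.

Hence, for some fixed $k$, the probability that $k$ given groups are all regular has bounded integral against $\sigma^{-q}\pi_0$. For $q=1$ one may take $k=1$. Let $\mathcal A$ be the intersection of $\mathcal A_1$ with the event that at least $k$ groups are regular. Summing over at most $n^k$ choices of groups proves (C4).

Finally, $\operatorname{div}(\pi a)/\pi$ is invariant under changes of coordinates. ∎

**Proof of Corollary 1.** Without censoring, the $(\beta,\gamma)$ block of $I^{-1}$ is
$$
(1-\gamma^2)\,\mathrm{diag}(\sigma,\dots,\sigma,1)\;\Omega\;\mathrm{diag}(\sigma,\dots,\sigma,1),\qquad
\Omega^{-1}=\begin{pmatrix}i_0X^\top X/n&-i_1\bar x\\-i_1\bar x^\top&i_2\end{pmatrix}. \tag{13}
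$$
For $\gamma$ or a linear combination of $\beta$, it follows that $a=\sqrt{1-\gamma^2}\,(\sigma a^\circ_\beta,a^\circ_\gamma)$. Here $a^\circ$ depends only on $\delta$ and the design, and $a$ has no $\sigma$ or $\delta$ component. Therefore
$$
\operatorname{div}(\pi a)=(\sigma a_\beta^{\circ\top}\nabla_\beta+a^\circ_\gamma\partial_\gamma)\big\{\pi\sqrt{1-\gamma^2}\big\},
$$
which proves the first assertion.

For the coordinates of $(\beta,\gamma)$, the vectors $a^\circ$ are the normalised columns of $\Omega$, which are uniformly linearly independent. Matching for all of them thus forces $\pi\sqrt{1-\gamma^2}$ to be free of $(\beta,\gamma)$. When there is no shape parameter, the target $\sigma$ gives $\operatorname{div}(\pi a)=\partial_\sigma(\sigma\pi)/\sqrt{i_2-1}$. This proves the second assertion. ∎

## Appendix C. Proof of Theorem 3

Put $A_\pm=\{\sigma(1\mp\gamma)\}^{-\kappa}$ and $\varrho(y)=A_+y_+^\kappa+A_-y_-^\kappa$. Substitute $e=ty$ in the error term of (C2). For bounded $u$ and $v$,
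$$
t^{-2\kappa-1}\int\big\{\lambda_j(\theta,tu,e)\lambda_j(\theta,tv,e)-t^2(u^\top\mathsf s_j)(v^\top\mathsf s_j)\big\}g_j\,de\longrightarrow\frac{f(0)}\sigma\,\Gamma_0(x_j^\top u_\beta,x_j^\top v_\beta),
$$
where
$$
\Gamma_0(x,x')=\int\big[\{\varrho(y-x)-\varrho(y)\}\{\varrho(y-x')-\varrho(y)\}-xx'\varrho'(y)^2\big]\,dy .
$$
Indeed, by (12) the rescaled integrand is dominated by $C\min(|y|^{2\kappa-2},|y|^{2\kappa-3})$ on $|e|\le1$. The remaining region contributes $O(t^{2-2\kappa})$. The convergence is uniform in $j$, and it holds for the first $\theta$-derivatives for the same reason.

Since $\int\{\varrho'(y-x)^2-\varrho'(y)^2\}\,dy=0$, polarisation and scaling give
$$
\Gamma_0(x,x')=-\tfrac12c_*\big(|x|^{2\kappa+1}+|x'|^{2\kappa+1}-|x-x'|^{2\kappa+1}\big),\qquad c_*=-\Gamma_0(1,1).
$$
The squared modulus of the Fourier transform of $\varrho'$ is a positive constant times $|\omega|^{-2\kappa}\{A_+^2+A_-^2-2A_+A_-\cos(\pi\kappa)\}$. Apply Plancherel's identity to $\varrho'(y)e^{-l|y|}$ and let $l\downarrow0$, using dominated convergence on both sides. This yields
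$$
c_*=c_\kappa\{A_+^2+A_-^2-2A_+A_-\cos(\pi\kappa)\},
$$
where $c_\kappa$ is a positive multiple of the finite positive integral
$$\int|\omega|^{-2\kappa}\{1-4\sin^2(\omega/2)/\omega^2\}\,d\omega.$$

Let $\Gamma(h)=\sigma^{-1}f(0)c_*\,n^{-1}\sum_j|x_j^\top h_\beta|^{2\kappa+1}$. By the preceding limit and (5), for fixed $h$ and $h'$,
$$
b(h)=\tfrac12\eta\,\Gamma(h)+o(\eta),\qquad K(h,h')=\tfrac12\eta\{\Gamma(h-h')-\Gamma(h)-\Gamma(h')\}+o(\eta).
$$
These relations also hold after one $\theta$-derivative. By (6), they may be inserted into (9).

Let primes denote independent copies. The form $B$ vanishes on kernels that depend on only one argument. Its first term contributes $-\frac12\eta\,\mathbb E[\Xi\,\Gamma(Z-Z')]$, which cancels the contribution of $A[b]$. Thus, locally in $C^1$,
$$
\frac J\eta=\frac{a}{4\phi(z)}\mathbb E[\zeta\zeta'\Gamma(Z-Z')]-\frac12\mathbb E[\zeta Z'^\perp\Gamma(Z-az-Z'^\perp)]+o(1).
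$$

By (13), $(Z_\beta,Z_\gamma)=\sqrt{1-\gamma^2}\,(\sigma Z^\circ_\beta,Z^\circ_\gamma)$ with $Z^\circ\sim N(0,\Omega)$, and $Z_\sigma$ is independent of these. Substitution shows that the dependence of $\Gamma(Z-Z')$ on $\theta$ is exactly the factor $\chi(\gamma)$. The same holds for the second expectation. Hence $J$ has $\sigma$ component $o(\eta)$, and
$$
(J_\beta,J_\gamma)=\eta\,\chi(\gamma)\sqrt{1-\gamma^2}\,(\sigma J^\circ_\beta,J^\circ_\gamma)+o(\eta), \tag{14}
$$
where $J^\circ$ is bounded and does not depend on $\theta$.

We next show that $J^\circ_\gamma\le-c<0$. Let $\beta_1$ be the intercept. By (13), $a^\circ_\gamma=(i_2-i_1^2/i_0)^{-1/2}$. The only nonzero component of $a^\circ_\beta$ is the first, which equals $c_2=a^\circ_\gamma i_1/i_0>0$.

The $\gamma$ component of $Z^\perp$ vanishes. So $J^\circ_\gamma$ is a fixed positive multiple of $\mathbb E[\zeta\zeta'G(W-W')]$, where
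$$
G(w)=\frac1n\sum_j\mathbb E|c_2w+N_j|^{2\kappa+1}
$$
and the $N_j$ are centred normal variables, possibly degenerate. By their symmetry, $G''(w)\ge c|w|^{2\kappa-1}$. Put $\Upsilon(w)=\Phi(\min(w,z))-\Phi(w)\Phi(z)$, which is positive. Two integrations by parts give
$$
\mathbb E[\zeta\zeta'G(W-W')]=-\iint\Upsilon(w)\Upsilon(w')G''(w-w')\,dw\,dw'\le-c .
$$

Under $\pi_{IJ}$ we have $\operatorname{div}(\pi a)=0$. Equations (2) and (14) then give the first assertion, with $k_n=-J^\circ_\gamma$.

For the second, suppose that a fixed prior has error $o(n^{-\kappa})$ on an open set, and put $\varpi=\log\{\pi\sqrt{1-\gamma^2}\}$. The $n^{-1/2}$ term in (3) must vanish there, so
$$\mathcal L_1\varpi=0,\qquad\mathcal L_1=\sigma c_2\partial_{\beta_1}+a^\circ_\gamma\partial_\gamma.$$
Pass to a subsequence along which $J^\circ$ converges. By (2) and (14), its limit satisfies
$$
\mathcal L_2(\varpi+\log\chi)=0,\qquad\mathcal L_2=\sigma J_\beta^{\circ\top}\nabla_\beta+J^\circ_\gamma\partial_\gamma .
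$$
The operators $\mathcal L_1$ and $\mathcal L_2$ commute. Applying $\mathcal L_1$ to the last equation gives $a^\circ_\gamma J^\circ_\gamma(\log\chi)''=0$ on an interval. By analyticity, $\log\chi$ is then affine on $(-1,1)$. This contradicts $\chi(\gamma)\to\infty$ as $\gamma\to1$. ∎
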